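# Learning to Classify Quickly Is NP-Hard, Whatever the Data Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier that separates $k$ classes can be learned in polynomial time, but applying it means reading $k$ weights per feature. Indices, label trees, embeddings and hashing all aim at something faster. We show that, in the worst case, no method saves more than an absolute constant factor unless NP $\subseteq$ BPP. This holds even when the data are separated by an index with one connection per feature.

The learner may build any polynomial-size data structure and read it adaptively. For every fixed $k$, a polynomial-time learner whose predictions read $d$ memory words per feature cannot guarantee accuracy $300d/k$. Ignoring all but $d$ classes already gives about $d/k$. Under a quasi-polynomial hardness assumption, the result extends to $k=2^{(\log N)^{1-\epsilon}}$ classes on $N$ features. The hard instances are dense, real-valued and of small margin, and a word has $k^{O(1)}\log N$ bits, up to a factor depending on the learner. The proof rests on an unconditional cell-probe lower bound, which converts any fast predictor into one that takes a few linear measurements of the class scores.

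**Keywords:** many-class learning, index learning, classification time, cell-probe model, hardness of learning

## 1. Introduction

A classifier is trained once and applied many times. When classes are numerous, the cost of each application matters, because the direct method scores every class. Madani, Connor and Greiner (2009) asked how efficient training and fast classification can be had together. Their proposal was the *index*, a sparse weighted map from features to classes. They conjectured that in many practical tasks a few connections per feature suffice, and that these connections can be found efficiently. They also proved that finding the best index of bounded outdegree is NP-hard.

Such a hardness result leaves the underlying question open. Nobody needs the output to be an index. A learner could fit a dense model and then compress it, arrange its classes in a tree, or precompute large tables. Difficulties of learning often disappear when the representation changes (Pitt and Valiant, 1988). We therefore ask the question with no representation attached:

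*If a task is efficiently learnable, and a fast classifier for it exists, can some fast classifier be learned efficiently?*

In the worst case the answer is no, already for linear classification. We measure the speed of a predictor by the number of memory words it reads. This is a lower bound on its running time, and it applies to every data structure.

The contributions of this paper are:

- **Hardness for every representation.** Suppose an index of outdegree 1 classifies perfectly. For fixed $k$, it is NP-hard under randomized reductions to learn a predictor that reads $d$ words per feature and has accuracy $300d/k$. So constant accuracy costs $\Omega(k)$ words per feature, while the hidden index reads two. The hard instances are dense and have inverse-polynomial margin. Words have $O(\log N)$ bits, with a constant depending on $k$ and the learner.
- **An unconditional lower bound.** On the instances built from unsatisfiable formulas, no fast and accurate polynomial-size data structure exists, however long it takes to construct.
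- **Upper bounds.** The trade-off between speed and accuracy is tight up to the constant. If instances have only $l$ active features, standard tools give $O(l^2)$ reads at any fixed error, independently of $k$.

Section 2 reviews earlier work. Section 3 defines the model and states the main theorem. Section 4 gives the construction and derives the theorem from three lemmas, which are proved in the appendices. Section 5 gives the upper bounds, and Section 6 concludes.

## 2. Related Work

Fast many-class prediction has been pursued through indices (Madani et al., 2007, 2009), trees (Choromanska and Langford, 2015) and hashing (Medini et al., 2019), among other methods. The hardness results of Madani et al. concern indices. The hardness result of Khanna et al. (2026) concerns halfspace cuts in partition trees. Wikum et al. (2026) give a statistical-query lower bound for learning query encoders, where learning is hard regardless of prediction speed. Fine-grained bounds for inner product search (Abboud et al., 2017) do not come with a promise that a fast solution exists. In our setting learning is easy and a fast solution exists.

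There are barriers to basing representation-independent hardness of learning on NP-hardness (Applebaum et al., 2008). They can be avoided by bounding a second resource. Hirahara (2022) bounds the size of the output program, and Blanc et al. (2025) bound the sample size. Garg et al. (2022) derive lower bounds on model size from one-way functions, and Brown et al. (2022) bound the memory of streaming learners. We bound prediction time and allow any polynomial model size and sample size. We know of no earlier NP-hardness result of this kind.

Hirahara's work is the closest. We borrow his idea of hiding shares of the label behind random keys, so that a witness tells a predictor which keys it needs. His argument limits what a short program can store. Our predictor may store all the keys, so we must limit what it can read. The translation of label cover into linear equations follows Arora et al. (1997).

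The cell-probe model is due to Yao (1981), and its connection to communication was developed by Miltersen et al. (1998). Frandsen et al. (2001) and Clifford et al. (2015) prove lower bounds for computing a whole matrix-vector product over a large finite field. We need a bound over the reals, for a predictor that only names the largest entry and is usually wrong.

Our refinement of key sets adapts the density-restoring partitions of Göös et al. (2017). Hosseini et al. (2019) use Fourier analysis to replace general algorithms by linear ones in another setting. We also use ideas from the sampling lemma of Karger et al. (1995), the maximal function of Peetre (1975), and the isolation lemma of Mulmuley et al. (1987). The versions we need are proved here.

## 3. Many-Class Learning and Classification Time

### 3.1 Problems and Indices

Logarithms are to base 2, and $|\cdot|$ applied to a vector is the Euclidean norm. A *problem* has $N$ features, $k\ge2$ classes and a word size $w\ge4\log(Nk)+4$. It is a distribution on pairs $(X,y)$, where $y\in[k]$ and the coordinates of $X\in[0,1]^N$ are multiples of $2^{-w}$.

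A matrix $W\in[0,1]^{N\times k}$ gives class $c$ the score $\sum_f X_fW_{f,c}$. It *separates* the problem if the score of $y$ always exceeds every other score by at least $2^{-w/2}$. It is an *index of outdegree $d_0$* if each row has at most $d_0$ nonzero entries. Rounding the weights of a separating matrix to $w$ bits leaves all its predictions correct.

### 3.2 Evaluating a Learner

An *efficient learner* consists of two randomized algorithms, each running in time polynomial in $N,k,w$. The first draws independent examples and writes a memory of $S$ words of $w$ bits. The second, the *predictor*, receives an instance, reads memory words adaptively, and outputs a class. Each read is a *probe*. Everything learned resides in the memory.

Accuracy is the probability of a correct prediction on a fresh example, averaged over training and all coins. A dense matrix needs $kN$ probes. An index of outdegree 1 needs $2N$: one class and one weight per feature.

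### 3.3 Computational Complexity of Learning to Classify Quickly

**Theorem 1** *Fix integers $d\ge1$ and $k\ge300d$. Suppose an efficient learner makes at most $dN$ probes per prediction, and has accuracy at least $300d/k$ on every $k$-class problem separated by an index of outdegree 1. Then NP $\subseteq$ BPP. The proof uses the learner only with $w=O(\log N)$, where the constant depends on $k$ and the learner.*

*Now fix $\epsilon\in(0,1)$ and let $k=\lceil2^{(\log N)^{1-\epsilon}}\rceil$. The same guarantee, for any efficiently computable integer $1\le d(N)\le k/300$, gives NP randomized algorithms of quasi-polynomial running time. Here the proof uses $w=N^{o(1)}$.*

A model of $dN$ words can be read in full with $dN$ probes. So the theorem also bounds the accuracy of every efficiently learned model of that size.

## 4. A Family of Hard Problems

We encode a label cover instance in a learning problem. A satisfying labeling selects one connection for each feature, and the selected weights recover a hidden score vector $\sigma\in\mathbb R^k$. If no good labeling exists, each linear combination of the scores will cost $\Omega(N)$ probes to recover.

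The choice of $\sigma$ matters. If it were the indicator vector of $y$, the single combination $\sum_c c\,\sigma_c$ would name the class. We therefore spread the scores over many orders of magnitude, so that one coordinate dominates each combination.

### 4.1 Label Cover

A label cover instance is a bipartite graph with vertex set $V$ and $m$ edges, together with a map $\pi_e:[R]\to[R]$ for each edge. A labeling $\alpha:V\to[R]$ satisfies $e=(u,u')$ if $\pi_e(\alpha(u))=\alpha(u')$. The *value* is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem (Arora et al., 1998) and parallel repetition (Raz, 1998). For every $k\ge2$, a 3-CNF formula of size $s$ can be mapped in time $s^{O(\log k)}$ to such an instance. Its value is 1 if the formula is satisfiable, and at most $1/(2048k^4)$ otherwise.

### 4.2 The Construction

Put $M=|V|+m+R+k$ and $D=|V|Rk$. Let $n$ be a multiple of $2m$, let $n+D\le N\le2n$, and let $S\ge2$. For a large absolute constant $C$, assume

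$$w\ge k^C\log(nS),\qquad n\ge(Mw)^C.\tag{1}$$

We use (1) freely to absorb smaller terms. In particular, $\sqrt n$ exceeds each fixed polynomial in $M$ and $w$ that occurs below. Set

$$h=2^{-w/4},\qquad\delta=h/n^2,\qquad H=10k^{11}.$$

**Features and keys.** There are $n$ *main features*. Each edge receives $n/(2m)$ pairs of them, with one member of a pair placed at each endpoint. Let $u(f)$ be the vertex of feature $f$. For each $f$ and $\alpha\in[R]$, draw independently and uniformly a class $a_{f,\alpha}\in[k]$ and a weight $\xi_{f,\alpha}\in2^{-w}\{1,\dots,2^w\}$. We call $\xi$ the *key*.

There are also $D$ *correction features*, indexed by triples $(u,\alpha,c)$. Any remaining features are always zero.

**Constraints.** Let $\mathbf e_{u,\alpha,c}$ be the unit vectors of $\mathbb R^D$. Fix a vertex $u_0$ and put $s_c=\sum_\alpha\mathbf e_{u_0,\alpha,c}$. The family $\mathcal C$ consists of the vectors

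$$\sum_{\alpha\in\pi_e^{-1}(\beta)}\mathbf e_{u,\alpha,c}-\mathbf e_{u',\beta,c}\qquad\text{and}\qquad\sum_\alpha\mathbf e_{u,\alpha,c}-s_c.$$

The first kind ranges over edges $e=(u,u')$, labels $\beta$ and classes $c$. The second ranges over vertices $u$ and classes $c$.

**Examples.** Given $a$ and $\xi$, an example is drawn as follows.

1. Draw $y$ uniformly from $[k]$ and $\ell$ uniformly from $[0,H]^k$. Put $\sigma_y=2^{\ell_y}$, and $\sigma_c=-2^{\ell_c}$ for $c\ne y$.
2. Draw $x$ uniformly from $[0,1]^n$, and define $p\in\mathbb R^D$ by
$$p_{u,\alpha,c}=\sum_{f:\ u(f)=u,\ a_{f,\alpha}=c}\xi_{f,\alpha}x_f.$$
3. Draw independent standard Gaussians $g\in\mathbb R^D$ and $(g_b)_{b\in\mathcal C}$. Put
$$\eta=\delta g+\sum_{b\in\mathcal C}g_b\,b,\qquad z=\eta+h\sum_c\sigma_cs_c-p.$$
4. Let $X$ be $(x,\ z+3n\mathbf 1)/(6n)$, rounded down to multiples of $2^{-w}$.

We condition on all the Gaussian coordinates being at most $\sqrt n$ in absolute value. This event fails with probability at most $e^{-n/3}$. It implies that $z$ lies in $Z=[-3n,3n]^D$, so $X\in[0,1]^N$.

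**Lemma 2** *If the label cover instance has value 1, then for every $a$ and $\xi$ an index of outdegree 1 separates the problem.*

**Proof** Let $\alpha$ satisfy all edges. Connect a main feature $f$ at $u$ to class $a_{f,\alpha(u)}$, with weight $\xi_{f,\alpha(u)}$. Connect the correction feature $(u,\alpha(u),c)$ to $c$, with weight 1.

The vector $\sum_u\mathbf e_{u,\alpha(u),c}$ is orthogonal to $\mathcal C$. Its inner product with $s_{c'}$ is 1 if $c'=c$, and 0 otherwise. Before rounding, $6n$ times the score of $c$ is therefore

$$\sum_u(p+z)_{u,\alpha(u),c}+3n|V|=h\sigma_c+\delta\sum_ug_{u,\alpha(u),c}+3n|V|.$$

The middle term is at most $h/4$ in absolute value, and $\sigma_y-\sigma_c\ge2$ for $c\ne y$. After rounding, the margin is at least $h/(4n)-N2^{-w}\ge2^{-w/2}$. ■

### 4.3 Why No Fast Predictor Exists

The next theorem uses no complexity assumption.

**Theorem 3** *Assume (1), let $d$ be an integer with $1\le d\le k/256$, and suppose the label cover instance has value at most $1/(2048k^4)$. Let the memory be any randomized function of $(a,\xi)$ with $S$ words. Then every predictor making at most $dN$ probes has accuracy at most $(256d+2)/k$, averaged over $a$ and $\xi$. The predictor may know $a$ and the label cover instance.*

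To learn about $\sigma$, a predictor could take a vector $\theta\in\mathbb R^D$ nearly orthogonal to $\mathcal C$ and compute $\langle\theta,z+p\rangle$. Define $\omega(\theta)\in\mathbb R^k$ and $L_\theta(\xi)\in\mathbb R^n$ by

$$\omega(\theta)_c=h\langle\theta,s_c\rangle,\qquad L_\theta(\xi)_f=\sum_\alpha\xi_{f,\alpha}\,\theta_{u(f),\alpha,a_{f,\alpha}}.$$

This computation gives a noisy value of $\langle\omega(\theta),\sigma\rangle$. It uses the vector $L_\theta(\xi)$, because $\langle\theta,p\rangle=\langle x,L_\theta(\xi)\rangle$. We show that such vectors are expensive to know, and that nothing else helps.

Let $\rho=2^{-k^{C_0}}$, where the absolute constant $C_0$ is fixed in Appendix B. The constant $C$ is chosen afterwards. Call $\theta\in\mathbb Z^D$ *admissible* if

$$\|\theta\|_\infty\le2n/\delta\qquad\text{and}\qquad|\langle\theta,b\rangle|\le2n\ \text{ for all }b\in\mathcal C.$$

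A *chain* is a sequence $\theta^1,\dots,\theta^j$ of admissible vectors in which each $\omega(\theta^i)$ has distance at least $\rho$ from the span of the earlier ones. Necessarily $j\le k$.

**Lemma 4** *Under the assumptions of Theorem 3, the following holds with probability at least $1-e^{-n/20}$ over $a$. For every chain $\theta^1,\dots,\theta^j$ and all $\zeta_1,\dots,\zeta_j\in\mathbb R^n$,*

$$\Pr_\xi\big[\|L_{\theta^i}(\xi)-\zeta_i\|_\infty\le2n\text{ for all }i\big]\le2^{-wnj/32}.\tag{2}$$

An *$r$-measurement tree*, for $r\le k$, is a finite rooted tree in which each node $\nu$ has a subspace $Q_\nu\subseteq\mathbb R^k$ of dimension less than $r$. The root has $\{0\}$. The subspace of an internal child strictly contains that of its parent. A leaf has its parent's subspace and a class label.

For each $\sigma\in\mathbb R^k$ there is a random path from the root, which either reaches a leaf or is abandoned. Let $F_\nu(\sigma)$ be the probability that it visits $\nu$, a measurable function of $\sigma$. Let $P_\nu$ be the orthogonal projection onto the subspace of the *parent* of $\nu$. Whenever $|\sigma|\le k2^H$, we require

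$$\Pr[\text{abandoned}]\le k^{-3},\qquad\sum_{\nu\ne\text{root}}|F_\nu(\sigma)-F_\nu(P_\nu\sigma)|\le k^{-3}.\tag{3}$$

Thus each step depends, up to a small error, only on the linear measurements already taken.

**Lemma 5** *Assume (1), $256d\le k$, and that $a$ satisfies (2). Take a deterministic memory and a deterministic predictor with at most $dN$ probes. For given $\sigma$, draw $\xi$, $x$ and the unconditioned Gaussians. There is a $256d$-measurement tree whose path is a function of these draws and $\sigma$, and whose leaf, when reached, is labeled with the prediction.*

**Lemma 6** *Let $k\ge4$, and draw $(y,\sigma)$ as in step 1. Every $r$-measurement tree reaches a leaf labeled differently from $y$ with probability at least $1-(r+1)/k$.*

**Proof of Theorem 3** Fix all the coins of the memory and the predictor, and apply Lemmas 4, 5 and 6. Allowing for exceptional $a$ and for the conditioning, the accuracy is at most $(256d+1)/k+e^{-n/20}+e^{-n/3}\le(256d+2)/k$. ■

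### 4.4 The Reduction

**Proof of Theorem 1** Let the learner's running time, and hence its memory size, be at most $(Nkw)^b$. Given a formula of size $s$, build the label cover instance. For fixed $k$, put

$$n=2mM^{2C^2},\quad N=n+D,\quad S=N^{2b},\quad w=\lceil(2b+1)k^C\log N\rceil.$$

For large $M$, condition (1) holds and $(Nkw)^b\le S$.

Draw $a$ and $\xi$, train the learner on the resulting problem, and test it on one fresh example. Stop it if it exceeds its time or probe bound. No labeling is needed to generate examples. They can be sampled in polynomial time to within total variation $2^{-n}$. Indeed, each coordinate has density at most $2^{O(w)}$ before rounding, so polynomially many bits of precision determine the rounded value except with that probability.

If the formula is satisfiable, Lemma 2 shows that the test succeeds with probability at least $300d/k-o(1/k)$. Otherwise, Theorem 3 bounds this probability by $258d/k+o(1/k)$. Repeating the whole experiment $O(k^2)$ times distinguishes the two cases.

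For growing $k$, first choose $N$ with $\log N=\lceil(\log s)^{2/\epsilon}\rceil$. Then $\log M=O(\log k\log s)=o(\log N)$. Let $n$ be the largest multiple of $2m$ with $n+D\le N$, and define $S$ and $w$ as before. Condition (1) holds for large $s$, and the procedure takes time $N^{O(1)}=2^{(\log s)^{O(1)}}$. ■

## 5. What Efficient Learners Can Achieve

The following bounds use standard tools. Part (b) is an instance of the two-stage design of Madani et al. (2007), which recalls candidate classes and then scores them.

**Proposition 7** *For $0<\varepsilon<1/2$, the following can be learned in time polynomial in $N,k,w,1/\varepsilon$.*

*(a) On any separable problem and for any $d\le k$, a predictor with $dN+1$ probes and accuracy at least $d/k-\varepsilon$.*

*(b) If an index of outdegree $d_0$ separates the problem, and instances have at most $l$ nonzero features, a predictor with $O(l^2d_0\log(1/\varepsilon))$ probes and accuracy at least $1-\varepsilon$.*

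**Proof** Find a matrix separating the sample by linear programming, and round it to $w$ bits. It is consistent and has $Nkw$ bits. So a polynomial sample makes its expected error at most $\varepsilon/2$ (Blumer et al., 1987).

For (a), keep the columns of the $d$ classes most frequent in the sample. Their expected total probability is at least $d/k-\varepsilon/2$. One more probe reads the name of the winner.

For (b), the index gives the true class a positive score, so some active feature connects to it. Hence there are $b_{f,c}\ge0$ with $\sum_cb_{f,c}\le d_0$ for each feature, and $\sum_{f:X_f>0}b_{f,y}\ge1$ for each training example. Find them by linear programming.

For each feature make $L=\lceil d_0\ln(4/\varepsilon)\rceil$ independent draws, selecting class $c$ with probability $b_{f,c}/d_0$. The lists of an example's active features miss its class with probability at most $e^{-L/d_0}\le\varepsilon/4$. The lists have $O(NL\log k)$ bits, so uniform convergence bounds their expected miss rate on fresh examples by $\varepsilon/2$. Score the at most $lL$ listed classes with the dense matrix, at $l$ probes each. ■

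## 6. Conclusions

Efficient learnability and the existence of a fast classifier do not imply that a fast classifier can be learned efficiently, unless NP $\subseteq$ BPP. For a fixed number of linearly separable classes, the best worst-case accuracy at $d\le k$ probes per feature is of order $d/k$. A promise of one connection per feature does not change this. Guarantees for fast many-class methods therefore need some further property of the data, such as few active features.

Our hard problems use high-precision features and words of more than $k$ bits. Removing the latter condition would require a static cell-probe bound larger than the bit length of the query, which is beyond known methods (see Clifford et al., 2015). We leave open the cases of Boolean features and of $k=N^{\Omega(1)}$ classes.

## Appendix A. Proof of Lemma 4

Fix a chain of length $j\ge1$, and put $v_{u,\alpha,c}=(\theta^i_{u,\alpha,c})_{i\le j}\in\mathbb R^j$. Let $T=2^{w/6}$.

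For a main feature $f$ at $u$, start with $U=\{0\}$ and process $\alpha=1,\dots,R$ in order. Call $\alpha$ *open* if $v_{u,\alpha,c}$ has distance more than $T$ from the current $U$ for some $c$. If this holds for $c=a_{f,\alpha}$, enlarge $U$ by that vector. Let $U_f$ be the final subspace and $O_f$ the set of open labels.

An open label enlarges $U$ with conditional probability at least $1/k$. Hence $\mathbb E|O_f|\le k\,\mathbb E\dim U_f\le k^2$. If $\alpha\notin O_f$, then every $v_{u,\alpha,c}$ is within $T$ of $U_f$.

**Most pairs are unmatched.** Call a pair $(f,f')$ on the edge $e=(u,u')$ *matched* if $\pi_e(O_f)$ meets $O_{f'}$. Consider the random labeling that runs the above process independently at each vertex, and picks a uniform open label if there is one. Given that the two open sets of an edge are matched and have size at most $16k^2$, it satisfies the edge with probability at least $1/(256k^4)$. By the bound on the value and Markov's inequality, the expected fraction of matched pairs is at most

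$$\frac{256k^4}{2048k^4}+\frac2{16}=\frac14.$$

The $n/2$ pairs are independent. By Hoeffding's inequality, at least half are unmatched, except with probability $e^{-n/16}$. There are at most $2^{wD}$ admissible vectors, and so at most $2^{\sqrt n}$ chains. With probability at least $1-e^{-n/20}$, every chain therefore has at least $n/4$ unmatched pairs.

**An unmatched pair has $U_f+U_{f'}=\mathbb R^j$.** Suppose a unit vector $\lambda$ is orthogonal to both subspaces. If $\beta\notin O_{f'}$, then $|\langle\lambda,v_{u',\beta,c}\rangle|\le T$. If $\beta\in O_{f'}$, then no label in $\pi_e^{-1}(\beta)$ lies in $O_f$. Admissibility gives

$$\Big|v_{u',\beta,c}-\sum_{\alpha\in\pi_e^{-1}(\beta)}v_{u,\alpha,c}\Big|\le2n\sqrt k\le T,$$

so $|\langle\lambda,v_{u',\beta,c}\rangle|\le(R+1)T$. Sum over $\beta$ and use the constraint of the second kind at $u'$. This gives $|\sum_i\lambda_i\langle\theta^i,s_c\rangle|\le3R^2T$ for every $c$. Thus

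$$\Big|\sum_i\lambda_i\,\omega(\theta^i)\Big|\le3\sqrt k\,R^2Th\le n2^{-w/12}.$$

On the other hand, consider the matrix with rows $\omega(\theta^i)$. Its rows have norm at most $n^4$, so its singular values are at most $n^5$. Their product is at least $\rho^j$, by the definition of a chain. The smallest is therefore at least $(\rho/n^5)^k$. By (1) this exceeds $n2^{-w/12}$, a contradiction.

It follows that $\sum_f\dim U_f\ge jn/4$.

**The probability bound.** The event in (2) confines $\sum_\alpha\xi_{f,\alpha}v_{u(f),\alpha,a_{f,\alpha}}$ to a fixed ball of radius $2n\sqrt k$, for each $f$. Fix the weights of the labels that did not enlarge $U_f$, and expose the others in reverse order. At each step, project on the corresponding Gram–Schmidt direction. The current weight has coefficient larger than $T$, and the weights still unexposed have coefficient zero.

So the current weight must fall in a fixed interval of length $4n\sqrt k/T$. This has probability at most $4n\sqrt k/T+2^{-w}\le2^{-w/8}$. Multiplying over at least $jn/4$ weights gives (2). ■

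## Appendix B. Proof of Lemma 5

Assume the predictor makes exactly $t=dN\le2dn$ probes. Put $r=256d$ and $A=2t\lceil\log S\rceil+5n$. By (1), $A\le wn/200\le n^2/2$.

### B.1 Refining the Set of Keys

Call a nonempty set $Y$ of keys *spread* for a chain if, for every $\theta$ that extends the chain and every $\zeta$,

$$\Pr\big[\|L_\theta(\xi)-\zeta\|_\infty\le2n\ \big|\ \xi\in Y\big]\le2^{-A}.$$

By (2), the set of all keys is spread for the empty chain. It is our initial *state*.

For each sequence of addresses, we refine states as follows. At a probe, split the current state according to the content of the addressed word. While a part is nonempty and not spread, choose a violating pair $(\theta,\zeta)$ by a fixed rule, and remove the keys with $\|L_\theta(\xi)-\zeta\|_\infty\le2n$. The removed set gets the chain extended by $\theta$, and is processed recursively in the same way. A set whose chain reaches length $r$ is discarded. The remaining sets are the new states, and each is spread for its chain.

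Each removal takes more than a $2^{-A}$ fraction of a set. There are $2^{wRn}$ keys, so a set undergoes at most $2^AwRn+1\le2^{2A}/t$ removals in one round. A discarded set is determined by the addresses, the contents, and the round and ordinal number of each of its $r$ extensions. By (2), it has probability at most $2^{-wnr/32}$. The keys that are discarded for some address sequence thus have total probability at most

$$S^t\,2^{tw}\,2^{2Ar}\,2^{-wnr/32}\le2^{dnw(4+2.56-8)}\le2^{-n}.$$

### B.2 The Tree

An internal node is a sequence of chains of length less than $r$, starting with the empty chain, each properly extending the previous one. Its subspace is spanned by the vectors $\omega(\theta^i)$ of its last chain. It also has $k$ leaf children, one per class. The tree has depth at most $k$ and at most $2^{\sqrt n}$ nodes.

Run the predictor and follow the state containing $\xi$. Move to a child after each round in which the chain grew. At the end, move to the leaf labeled with the prediction. Abandon the path if the key is discarded, and abandon it at the root if $z\notin Z$. For $|\sigma|\le k2^H$, this happens with probability at most $2^{-n}+e^{-n/3}$. This proves the first part of (3).

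### B.3 A Fourier Estimate

Fix $z\in Z$ and a node $\nu$ other than the root. Let $Q$ be its parent's subspace. Let $1_\nu(x,\xi)$ indicate that the path visits $\nu$ when the predictor is given $x$ and this $z$. Put

$$\Theta=\{\theta\in\mathbb R^D:\ \|\theta\|_\infty\le n/\delta,\ \ |\langle\theta,b\rangle|\le n\text{ for all }b\in\mathcal C\}.$$

We claim that, for independent uniform $x$ and $\xi$,

$$\big|\mathbb E\big[1_\nu e^{i\langle\theta,p\rangle}\big]\big|\le2^{-n}\qquad\text{if }\theta\in\Theta\text{ and }\operatorname{dist}(\omega(\theta),Q)\ge2\rho.\tag{4}$$

Split the event $1_\nu=1$ according to the addresses probed up to the entry into $\nu$, and the last state $Y$ held at the parent. These determine the contents seen before the step into $\nu$. Each part is then a product $\mathcal X\times Y'$, where $\mathcal X$ is a set of vectors $x$, $Y'\subseteq Y$, and $Y$ is spread for the parent's chain. For a fixed address sequence the sets $Y$ are disjoint. There are at most $2S^t$ address sequences.

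Round $\theta$ to a nearest integer vector. The result is admissible. Rounding moves $\omega(\theta)$ by at most $hR\sqrt k\le\rho$, so the result extends the parent's chain. It moves each coordinate of $L_\theta(\xi)$ by at most $R\le n$. Hence, for every $\zeta$,

$$\Pr\big[\|L_\theta(\xi)-\zeta\|_\infty\le n\ \big|\ \xi\in Y\big]\le2^{-A}.$$

The uniform density on $[0,1]^n$ is at most $5^n$ times the standard Gaussian density. Let $\xi'$ be an independent copy of $\xi$. By Cauchy–Schwarz,

$$\begin{aligned}\big|\mathbb E[1_{\mathcal X}1_{Y'}e^{i\langle\theta,p\rangle}]\big|^2&\le\mathbb E_x\big|\mathbb E_\xi[1_{Y'}e^{i\langle x,L_\theta(\xi)\rangle}]\big|^2\\&\le5^n\,\mathbb E\big[1_Y(\xi)1_Y(\xi')\,e^{-|L_\theta(\xi)-L_\theta(\xi')|^2/2}\big]\\&\le5^n\Pr[Y]^2\,(2^{-A}+e^{-n^2/2}).\end{aligned}$$

Summing over the parts gives at most $2S^t(2\cdot5^n2^{-A})^{1/2}\le2^{-n}$. This proves (4).

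Let $\chi$ be the density of $\eta$, and define

$$\phi_\nu(\sigma)=\mathbb E\Big[1_\nu\,\chi\Big(z+p-h\sum_c\sigma_cs_c\Big)\Big].$$

This function depends on $z$, and $F_\nu(\sigma)=\int_Z\phi_\nu(\sigma)\,dz$. By Fourier inversion,

$$\phi_\nu(\sigma)=(2\pi)^{-D}\int\hat\chi(\theta)\,e^{i\langle\theta,z\rangle}\,\mathbb E[1_\nu e^{i\langle\theta,p\rangle}]\,e^{-i\langle\omega(\theta),\sigma\rangle}\,d\theta,$$

where $\hat\chi(\theta)=\exp(-\frac12\delta^2|\theta|^2-\frac12\sum_b\langle\theta,b\rangle^2)$.

Outside $\Theta$ we have $\hat\chi(\theta)\le e^{-n^2/4}e^{-\delta^2|\theta|^2/4}$, which integrates to at most $e^{-n^2/4}(4/\delta)^D$. The volume of $\Theta$ is at most $(2n/\delta)^D\le2^{\sqrt n}$. By (4), restricting the integral to those $\theta\in\Theta$ with $\operatorname{dist}(\omega(\theta),Q)<2\rho$ changes it by at most $2^{-n/2}$, for every $\sigma$. Along $Q^\perp$, the restricted integral has only frequencies of norm below $2\rho$.

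### B.4 From Low Frequencies to Near Invariance

Let $\kappa=k(k+1)$. For each $1\le q\le k$ there is a function $\psi$ on $\mathbb R^q$ whose Fourier transform equals 1 on the ball of radius 2, with

$$|\psi(v)|+|\nabla\psi(v)|\le K(1+|v|)^{-\kappa},\qquad K=2^{k^{O(1)}}.$$

For example, take the product over coordinates of $\frac{\sin3v_i}{\pi v_i}\big(\frac{\sin(v_i/\kappa)}{v_i/\kappa}\big)^\kappa$. Enlarge $K$ so that it also bounds $\int_{\mathbb R^q}(1+|v|)^{-k-1}dv$.

Put $q=\dim Q^\perp$ and $\tau=2K^22^{-n/2}$. Convolution with $\rho^q\psi(\rho\,\cdot)$ along $Q^\perp$ preserves the restricted integral. So for $v\in Q^\perp$,

$$\Big|\phi_\nu(\sigma+v)-\rho^q\int_{Q^\perp}\phi_\nu(\sigma+u)\,\psi(\rho(v-u))\,du\Big|\le\tau.$$

For $\nu$ at depth $j$, define

$$I_\nu=\rho^q\int_{Q^\perp}\phi_\nu(\sigma+u)\,(1+\rho|u|)^{-j(k+1)}\,du.$$

We have $\phi_\nu\ge0$ and $1+\rho|u|\le(1+\rho|v|)(1+\rho|v-u|)$. The bounds on $\psi$ and $\nabla\psi$ therefore give, for $v\in Q^\perp$,

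$$\phi_\nu(\sigma+v)\le(1+\rho|v|)^{j(k+1)}(KI_\nu+\tau),\tag{5}$$

$$|\phi_\nu(\sigma+v)-\phi_\nu(\sigma)|\le2^\kappa K\rho|v|\,I_\nu+2\tau\qquad\text{if }\rho|v|\le1.\tag{6}$$

The children $\nu'$ of $\nu$ satisfy $\sum\phi_{\nu'}\le\phi_\nu$, and their integrals $I_{\nu'}$ run over $Q_\nu^\perp\subseteq Q^\perp$. So (5) gives

$$\sum_{\nu'}I_{\nu'}\le K(KI_\nu+\tau).$$

For the children of the root, $\sum F_\nu\le1$ everywhere, so $\int_Z\sum I_\nu\,dz\le K$. The product of $\tau$, the number of nodes and the volume of $Z$ is at most $2^{-n/4}$. Induction on the depth now gives

$$\int_Z\ \sum_{\nu\text{ at depth }j}I_\nu\,dz\le(2K^2)^j.$$

Let $|\sigma|\le k2^H$. Apply (6) with $v=P_\nu\sigma-\sigma$, sum over $\nu$, and integrate over $Z$:

$$\sum_{\nu\ne\text{root}}|F_\nu(\sigma)-F_\nu(P_\nu\sigma)|\le\rho\cdot2^{\kappa+H}k^2K(2K^2)^k+2^{1-n/4}.$$

The factor multiplying $\rho$ is $2^{k^{O(1)}}$. Choose $C_0$ so that the first term is at most $k^{-3}/2$. This also ensures $\rho|v|\le1$, and it proves (3). ■

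## Appendix C. Proof of Lemma 6

Let $\mu_y$ be the law of $\sigma$ given $y$, and let $\mu_0$ be the corresponding law with all signs negative. On their supports, these laws have the same density, proportional to $\prod_c|\sigma_c|^{-1}$. Write $\ell_c=\log|\sigma_c|$ and $G_\nu(\sigma)=F_\nu(P_\nu\sigma)$.

Call a point of the support of $\mu_0$ *inner* if every $\ell_c$ lies in $[8k^7+1,\,H-1]$. This fails with probability at most $k^{-3}$.

For a subspace $Q$, fix a matrix whose rows are a basis of $Q$. For $B\subseteq[k]$ of size $\dim Q$, let $q_B$ be its minor on the columns $B$. The *weight* of $B$ is $\log|q_B|+\sum_{c\in B}\ell_c$. Call $\sigma$ *$\Gamma$-isolated* for $Q$ if one set outweighs all others by at least $\Gamma$. The elements of that set are the *pivots*. For $Q=\{0\}$, every point is isolated and there are no pivots.

### C.1 Rescaling a Non-Pivot

Fix $Q$, a class $c$, and $\lambda\in\{-1\}\cup[2^{-8k^7},1]$. Let $\mathcal A$ be a measurable set of inner points that are $3k$-isolated for $Q$, with $c$ not a pivot.

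Take $\sigma\in\mathcal A$ with pivot set $B$. Let $v\in Q^\perp$ be the vector supported on $B\cup\{c\}$ with $v_c=1$, and put

$$\Phi\sigma=\sigma-(1-\lambda)\sigma_cv.$$

This preserves the projection onto $Q$ and multiplies $\sigma_c$ by $\lambda$. By Cramer's rule, $|v_j|=|q_{B-j+c}/q_B|$ for $j\in B$. Isolation then gives $|\sigma_cv_j|\le2^{-3k}|\sigma_j|$.

So each pivot coordinate changes by a factor within $1\pm2^{1-3k}$. The exponents other than $\ell_c$ change by at most $1/2$ in total, and $\ell_c$ does not increase. Thus $B$ remains the unique heaviest set, and $\Phi$ is injective on $\mathcal A$.

For each $B$, the map $\Phi$ is linear with determinant $\lambda$. Let $\mu=\mu_c$ if $\lambda=-1$, and $\mu=\mu_0$ otherwise. The image of $\mathcal A$ lies in the support of $\mu$. For every function $G\ge0$ of the projection onto $Q$, a change of variables gives

$$\int_{\Phi\mathcal A}G\,d\mu\ \ge\ (1+2^{1-3k})^{-k}\int_{\mathcal A}G\,d\mu_0\ \ge\ (1-2^{-k})\int_{\mathcal A}G\,d\mu_0.\tag{7}$$

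### C.2 Isolation Persists Along the Path

Put $\Gamma_i=k(k+3-i)$ for $0\le i\le k$, so that $3k\le\Gamma_i\le3k^2$. Let $\nu$ be at depth $i+1$, and let $Q$ be its parent's subspace. Suppose $\sigma$ is $\Gamma_i$-isolated for $Q$ with pivot set $B$, but is not $\Gamma_{i+1}$-isolated for $Q_\nu$.

Scale each coordinate $c$ of both subspaces by $|\sigma_c|$, so that weights become logarithms of absolute minors. Reduce the basis of the scaled $Q$ to the identity on the columns $B$. For each $j\in B$, this gives a vector with entry 1 at $j$ and all other entries at most $2^{-\Gamma_i}$ in absolute value. It also lies in the scaled $Q_\nu$.

Let $B'$ be a set of finite weight for $Q_\nu$ that omits $j$. Reduce the basis of the scaled $Q_\nu$ to the identity on $B'$. Our vector is a combination of these rows, with coefficients at most $2^{-\Gamma_i}$ in absolute value. So some entry in column $j$ has absolute value at least $2^{\Gamma_i}/k$. That entry is a ratio of minors. Exchanging one element of $B'$ for $j$ therefore raises the weight by at least $\Gamma_i-\log k>\Gamma_{i+1}$.

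It follows that the two heaviest sets for $Q_\nu$ both contain $B$. Choose a class $c$ in exactly one of them, so that $c\notin B$. Using the weights for $Q_\nu$, let $\Delta_{\nu,c}$ be the largest weight of a set containing $c$ minus the largest weight of a set omitting $c$. Then $|\Delta_{\nu,c}(\sigma)|\le3k^2$.

Let $\mathcal A_{\nu,c}$ consist of the inner points that are $\Gamma_i$-isolated for $Q$, do not have $c$ as a pivot, and satisfy $|\Delta_{\nu,c}|\le3k^2$. Apply (7) to this set and to $G_\nu$, with $\lambda=2^{-8k^2s}$ for $s=1,\dots,k^5$. On the $s$-th image, $\Delta_{\nu,c}$ is within $3k^2+1$ of $-8k^2s$. The images are therefore disjoint, and

$$\int_{\mathcal A_{\nu,c}}G_\nu\,d\mu_0\le2k^{-5}\int G_\nu\,d\mu_0.$$

A path has at most $k$ nodes after the root, so $\sum_\nu G_\nu\le2k$ by (3). Sum over $\nu$ and $c$, and use (3) to return to $F_\nu$. The probability under $\mu_0$ that $\sigma$ is inner and isolation is lost along the path is at most $5k^{-3}$.

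Consequently, with probability at least $1-7k^{-3}$ under $\mu_0$, the point $\sigma$ is inner, the path reaches a leaf $\nu$, and $\sigma$ is $3k$-isolated for $Q_\nu$.

### C.3 Flipping a Sign

Fix $y$. For a leaf $\nu$, let $\mathcal B_{\nu,y}$ be the set of inner points that are $3k$-isolated for $Q_\nu$, with $y$ not a pivot. A leaf has its parent's subspace, so (7) applies to $G_\nu$ with $c=y$ and $\lambda=-1$. Summing over the leaves whose label is not $y$, and using (3) twice, gives

$$\sum_\nu\int F_\nu\,d\mu_y\ \ge\ (1-2^{-k})\sum_\nu\int_{\mathcal B_{\nu,y}}F_\nu\,d\mu_0-2k^{-3}.$$

The left side is the probability of reaching a wrongly labeled leaf, given $y$. At an isolated point, a leaf has at most $r-1$ pivots and one label. So at least $k-r$ values of $y$ contribute on the right. Averaging over $y$, the probability of a wrongly labeled leaf is at least

$$(1-2^{-k})(1-7k^{-3})\Big(1-\frac rk\Big)-2k^{-3}\ \ge\ 1-\frac{r+1}k.\qquad■$$
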